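# Iterative Tikhonov Regularization in Monotone Nash Games with Layers of Free Riders

Claude

*Autonomous unpublished manuscript*

**Abstract**—The iterative Tikhonov scheme for monotone Nash games asks every player to add a vanishing regularization term to a projected gradient step. We ask what happens when some players, the *free riders*, omit this term and also interact with one another. We treat Lipschitz monotone games on compact convex sets, with exact gradients and a common steplength. The free riders are assumed to form $d$ layers, each a potential game unaffected by later layers. For suitable slowly vanishing parameters, the iterates approach the set of equilibria at which the regularizing players have least norm. On a directed network, the equilibrium set is approached in every game exactly when the free riders span no directed cycle. Among predetermined horizon-free schedules with bounded steplengths, the best worst-case last-iterate residual is, up to logarithms, $k^{-1/3}$ for $d=1$, $k^{-3/10}$ for $d=2$, and $k^{-1/4}$ for every $d\ge3$. If the horizon $T$ is known, another schedule reaches $O(T^{-1/2}\ln^3T)$ for every fixed $d$.

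## I. INTRODUCTION

In an $N$-player Nash game, player $i$ faces the problem

$$\text{minimize } f_i(z_i;z_{-i})\quad\text{subject to } z_i\in K_i,$$

where $K_i$ is closed and convex, and $f_i$ is differentiable and convex in $z_i$. Put $K=\prod_iK_i$ and $F=(\nabla_{z_i}f_i)_{i=1}^N$. The equilibria form the set SOL of points $z\in K$ with $\langle F(z),y-z\rangle\ge0$ for all $y\in K$ [3]. The game is *monotone* if $F$ is monotone on $K$.

Projected gradient play can cycle in such games. Kannan and Shanbhag [5] showed that it converges once each player adds a term $\epsilon_kz_i$ to the gradient, with $\epsilon_k$ decreasing slowly to zero. Their later paper [6] lets the parameters differ somewhat between players. The same scheme has been studied as anchored gradient descent [8], [2]. A last-iterate residual of $O(k^{-1/2})$ was proved by Surina et al. [9] without constraints and by Cai and Zheng [1] with them. Extragradient corrections can improve this to $O(1/k)$ [13]. In all these results every player modifies the gradient step.

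A noncooperative player may decline to do so. Partial damping has been studied in other settings. Wang and Chizat [11] show that partial curvature generically gives local convergence in min-max games, a form of hypocoercivity [10]. Xu et al. [12] regularize one side of a minimax problem within an alternating method. Fiedler et al. [4] show that the nodes of a feedback vertex set determine the long-run behavior of dissipative network equations. We know of no global rates for a monotone game in which a hierarchy of interacting players does not regularize.

We consider free riders arranged in $d$ layers. Each layer is a potential game that does not depend on later layers, as with priority classes that suffer congestion only from their own and higher classes. Interaction with the regularizing players is restricted only by monotonicity and Lipschitz continuity. For compact strategy sets and a common steplength, we prove the following.

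1. With slowly vanishing parameters, the iterates approach the equilibria of least norm in the regularized coordinates (Theorem 1). On a directed network, the equilibrium set is approached in all games if and only if the regularizing players form a feedback vertex set (Corollary 1).
2. A horizon-free schedule has last-iterate residual $O(k^{-\alpha_d}\ln^2k)$, where
$$\alpha_1=\tfrac13,\qquad \alpha_2=\tfrac3{10},\qquad \alpha_d=\tfrac14\quad(d\ge3).$$
No predetermined schedule with bounded steplengths achieves $o(k^{-\alpha_d})$ uniformly over $d$-layer games (Theorems 2 and 3).
3. With a known horizon $T$, the residual is $O(T^{-1/2}\ln^3T)$ (Theorem 4). Up to logarithms, this is the rate that [1] obtains when everyone regularizes.

Thus the second and third layers each worsen the exponent, further layers do not, and knowledge of the horizon removes the polynomial loss. The constants in the upper bounds depend on $d$ and on the scale of the game, but not on the dimension or the number of players.

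Section II sets up the scheme and proves two lemmas. Section III treats convergence, Section IV horizon-free rates, and Section V the known horizon.

## II. PRELIMINARIES

### A. The partial Tikhonov scheme

Let $P$ be the coordinate projection onto the strategies of the regularizing players. From any $z^0\in K$, the scheme is

$$z^{k+1}=\Pi_K\big(z^k-\gamma_k(F(z^k)+\epsilon_kPz^k)\big).\tag{1}$$

The choice $P=I$ gives the Tikhonov scheme of [5].

*Assumption 1:* (A1) The sets $K_i$ are nonempty, compact and convex. The map $F$ is monotone and 1-Lipschitz on $K$, and $\|z\|\le1$, $\|F(z)\|\le1$ for $z\in K$.

The unit bounds are a normalization. If they hold with $M\ge1$ in place of 1, then $z\mapsto M^{-2}F(Mz)$ on $K/M$ satisfies (A1). Running (1) on this game with $(\gamma_k,\epsilon_k)$ amounts to running it on the original with $(\gamma_k/M,M\epsilon_k)$.

*Assumption 2:* (A2) The free riders are partitioned into layers $1,\dots,d$, possibly empty. The components of $F$ in layer $j$ do not depend on the strategies of later layers. They are the gradient, in the variables of layer $j$, of a differentiable function $\phi_j(z)$.

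We write $Q_j$ for the coordinate projection onto layers $1,\dots,j$, so that $P+Q_d=I$. Three cases are distinguished by a triple $(\kappa,p,q)$.

*a) Case 1:* If $d=1$, take $(\kappa,p,q)=(0,\frac12,1)$.

*b) Case 2:* If $d=2$, take $(\kappa,p,q)=(\frac12,\frac23,\frac43)$.

*c) Case 3:* For arbitrary $d$, take $(\kappa,p,q)=(1,1,1)$.

In each case,

$$p\le1\le q\le2p,\qquad (2-q)(1-\kappa)+(2-p)\kappa=1.\tag{2}$$

Moreover $\alpha_d=1/(2+2p)$, using Case 3 for $d\ge3$. Outside Section IV-B, the constants $c,C>0$ and those in $O(\cdot)$ depend only on $d$.

Accuracy is measured by $\operatorname{res}(z)=\operatorname{dist}(0,F(z)+N_K(z))$, where $N_K$ is the normal cone. Define

$$v^k=\frac{z^{k+1}-z^k}{\gamma_k},\qquad \nu^k=-v^k-F(z^k)-\epsilon_kPz^k\in N_K(z^{k+1}).$$

When $\gamma_k,\epsilon_k\in(0,1]$, (A1) gives

$$\|v^k\|\le2,\qquad \operatorname{res}(z^{k+1})\le\|F(z^{k+1})+\nu^k\|\le2\|v^k\|+\epsilon_k.\tag{3}$$

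### B. Circulation around a triangle

Call a pair $(w,g)$ *$\delta$-admissible* if $w\in K$ and $\langle g-F(w),y-w\rangle\le\delta$ for all $y\in K$. Any two such pairs satisfy

$$\begin{aligned}\langle g-g',w-w'\rangle&\ge-2\delta,\\ \langle Q_j(g-g'),w-w'\rangle&\ge-2\delta-\|P(w-w')\|\,\|w-w'\|.\end{aligned}\tag{4}$$

The first inequality is immediate. For the second, the product structure of $K$ lets us replace $g,g'$ by $F(w),F(w')$ at a cost of $2\delta$. Now apply monotonicity to $w'$ and $\tilde w=w'+Q_j(w-w')$, noting that $\|Q_j(F(\tilde w)-F(w))\|\le\|P(w-w')\|$ by (A2).

The next lemma limits how much the game can rotate while the regularizing players barely move.

*Lemma 1:* Let (A1) and (A2) hold, and let $(w_m,g_m)$, $m\in\mathbb Z/3$, be $\delta$-admissible. Let $D,\xi,\zeta$ be the diameters of $\{w_m\}$, $\{Pw_m\}$, $\{Pg_m\}$. Put

$$\Omega=\sum_m\langle g_m,w_{m+1}-w_m\rangle,\qquad \Sigma(Q)=\sum_m\langle Q(g_m-g_{m+1}),w_m-w_{m+1}\rangle,$$

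$$\mathsf a=\Sigma(I)+7\delta+\xi^2+\xi\zeta,\qquad \mathsf b=\sum_{j=1}^d\big(\Sigma(Q_j)+7\delta+4D\xi\big).$$

Then $\mathsf a,\mathsf b\ge0$ and $|\Omega|\le C(\mathsf a+\mathsf a^{1-\kappa}\mathsf b^\kappa)$.

*Proof:* By (4), $\mathsf a\ge\delta+\xi^2+\xi\zeta$ and $\mathsf b\ge\delta+D\xi$. Also, each of the three terms of $\Sigma(I)$ is $O(\mathsf a)$, and each term of $\Sigma(Q_j)$ is $O(\mathsf b)$. An *edge* will mean a difference $w_m-w_{m'}$.

*Step 1: $F$ is nearly affine inside the triangle.* For barycentric weights $\lambda$ with $\min_m\lambda_m\ge\frac14$, put

$$w_\lambda=\sum_m\lambda_mw_m,\qquad g_\lambda=\sum_m\lambda_mg_m,\qquad e_\lambda=F(w_\lambda)-g_\lambda.$$

Whenever $\sum_mc_m=0$,

$$\Big\langle Q\sum_m c_mg_m,\sum_m c_mw_m\Big\rangle=-\sum_{m<m'}c_mc_{m'}\langle Q(g_m-g_{m'}),w_m-w_{m'}\rangle.$$

Hence $\langle Q(g_m-g_\lambda),w_m-w_\lambda\rangle$ is $O(\mathsf a)$ for $Q=I$ and $O(\mathsf b)$ for $Q=Q_j$. Applying (4) to $(w_m,g_m)$ and $(w_\lambda,F(w_\lambda))$ gives

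$$\langle e_\lambda,w_m-w_\lambda\rangle\le C\mathsf a,\qquad \langle Q_je_\lambda,w_m-w_\lambda\rangle\le C\mathsf b.$$

Next let $y=w_\lambda+P(w_{m'}-w_\lambda)\in K$. Average the inequalities $\langle g_m-F(y),w_m-y\rangle\ge-2\delta$ with weights $\lambda_m$. This yields $\langle g_\lambda-F(y),P(w_{m'}-w_\lambda)\rangle\le C\mathsf a$. Since $\|F(y)-F(w_\lambda)\|\le\xi$, we obtain $\langle-Pe_\lambda,w_{m'}-w_\lambda\rangle\le C\mathsf a$.

Because $\sum_m\lambda_m(w_m-w_\lambda)=0$ and $\lambda_m\ge\frac14$, these one-sided bounds imply two-sided ones. For every edge $u$,

$$\langle e_\lambda,u\rangle=O(\mathsf a),\qquad \langle e_\lambda,Pu\rangle=O(\mathsf a),\qquad \langle e_\lambda,Q_ju\rangle=O(\mathsf b).\tag{5}$$

*Step 2: an averaged Jacobian.* We may assume that $K$ has interior. Indeed, projecting $F$ and the $g_m$ onto the direction space of the affine hull of $K$ commutes with $P$ and $Q_j$. It preserves the hypotheses used here and can only decrease $\zeta$.

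Take a smooth probability density $\psi$ supported in the interior of $K$. The maps

$$F_s(z)=\int F((1-s)z+sy)\psi(y)\,dy,\qquad 0<s<1,$$

are smooth, monotone and 1-Lipschitz. They satisfy (A2) and converge uniformly to $F$ as $s\to0$.

Fix a universal smooth probability density $\varphi$ on the simplex, supported in $\{\min_m\lambda_m\ge\frac14\}$. Let $H$ be a cluster point of $\int\varphi(\lambda)\nabla F_s(w_\lambda)\,d\lambda$ as $s\to0$. Then $\|H\|\le1$, the matrix $S=(H+H^T)/2$ is positive semidefinite, and $Q_jH(I-P-Q_j)=0$. The diagonal block of $H$ on each layer is symmetric.

Let $\partial$ be the derivative along the simplex in the direction from vertex $m'$ to vertex $m$. Integration by parts gives

$$H(w_m-w_{m'})=g_m-g_{m'}-\int(\partial\varphi)\,e_\lambda\,d\lambda.$$

For edges $u=w_m-w_{m'}$ and $u'$, (5) therefore implies

$$\langle Hu,u'\rangle=\langle g_m-g_{m'},u'\rangle+O(\mathsf a),\qquad \langle Hu,Pu'\rangle=O(\mathsf a),\qquad \langle Hu,Q_ju\rangle=O(\mathsf b).$$

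Write $|u|_S^2=\langle Su,u\rangle$. Since $|Q_ju|_S^2=\langle Hu,Q_ju\rangle-\langle HPu,Q_ju\rangle$ and $|Q_du|_S\le|u|_S+\xi$, every edge satisfies

$$|u|_S^2=O(\mathsf a),\qquad |Q_du|_S^2=O(\mathsf a),\qquad |Q_ju|_S^2=O(\mathsf b).\tag{6}$$

*Step 3: the skew part.* Put $W=H-S$, $u=w_2-w_1$ and $u'=w_3-w_2$. Then

$$\Omega=\langle g_2-g_1,u'\rangle+\langle g_3-g_1,w_1-w_3\rangle=\langle Wu,u'\rangle+O(\mathsf a).$$

We have $\langle Wu,Pu'\rangle=\langle Hu,Pu'\rangle-\langle Su,Pu'\rangle=O(\mathsf a)$, and likewise with $u,u'$ exchanged. Also $|\langle WPu,Pu'\rangle|\le\xi^2$. Hence $\Omega=\langle WQ_du,Q_du'\rangle+O(\mathsf a)$.

Among the layers, the blocks of $W$ equal those of $S$ below the diagonal, those of $-S$ above it, and zero on it. Consequently

$$\langle WQ_du,Q_du'\rangle=\sum_{j=2}^d\big(\langle SQ_{j-1}u,Q_ju'\rangle-\langle SQ_ju,Q_{j-1}u'\rangle\big).$$

This sum is empty for $d=1$. By (6), it is $O(\sqrt{\mathsf{ab}})$ for $d=2$ and $O(\mathsf b)$ in general. ∎

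### C. Displacements over a time window

Let $\gamma_k,\epsilon_k\in(0,1]$ and $t_k=\sum_{j<k}\gamma_j$. We call $[t_k,t_{k+1})$ *step $k$*. On it, set

$$z(t)=z^k+(t-t_k)v^k,\qquad v(t)=v^k,\qquad \epsilon(t)=\epsilon_k,\qquad \gamma(t)=\gamma_k.$$

Put $z(t)=z^0$ for $t<0$. With $\Phi(t,s)=\|z(t)-z(t-s)\|^2$, define

$$E_h(t)=\frac1{h^3}\int_0^h\Phi(t,s)\,ds,\qquad X_h(t)=\frac1h\int_0^h\|P(z(t)-z(t-s))\|^2ds.$$

Thus $E_h$ measures squared speed at time scale $h$, and $E_h\le4/h^2$.

*Lemma 2:* Let (A1) and (A2) hold. Let $\tau\ge4\ell$, $\ell\ge\max(2h,2)$, $\bar\gamma\le\min(h,1)$ and $\beta(1+h)\le\rho$. Suppose that every step $k$ meeting $[\tau-4\ell,\tau)$ satisfies

$$\|v^k\|\le\rho,\qquad \gamma_k\le\bar\gamma,\qquad |\epsilon_{k+1}-\epsilon_k|\le\beta\gamma_k.$$

(a) Almost everywhere on $[\tau-2\ell,\tau]$,
$$\dot E_h\le-\frac{\epsilon(t)}{2h^2}X_h+\frac{4\beta^2}{\epsilon(t)}+\frac{C\bar\gamma\rho^2}{h^2}.$$

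(b) If $h\le1$ and $t\in[\tau-\ell,\tau]$, then
$$\|v(t)\|^2\le2\rho\sqrt{E_h(t)}+C\rho^2(h+\bar\gamma/h).$$

(c) Put $\chi=\bar\gamma+\rho^{-1}\big(\ell^{-1}\int_{\tau-2\ell}^\tau X_h\big)^{1/2}$, $\mathsf A=h^2/\ell+\chi+\chi^2$ and $\mathsf B=h^2/\ell+(1+h)\chi$. Then
$$\frac1\ell\int_{\tau-\ell}^\tau(E_h-E_{2h})\,dt\le\frac{C\rho^2}h\big(\mathsf A+\mathsf A^{1-\kappa}\mathsf B^\kappa\big).$$

*Proof:* Let $G^k=F(z^k)+\epsilon_kPz^k=-v^k-\nu^k$, and note that $\langle\nu^k,v^k\rangle\ge0\ge\langle\nu^{k-1},v^k\rangle$. If the hypotheses cover step $k-1$, then $\|G^k-G^{k-1}\|\le3\rho\gamma_{k-1}$. Expanding $\langle\nu^k-\nu^{k-1},v^k\rangle\ge0$ gives

$$\|v^k\|\le\|v^{k-1}\|+3\rho\gamma_{k-1}.\tag{7}$$

If step $k$ meets $[\tau-3\ell,\tau)$, the hypotheses cover steps $k$ and $k-1$. For $y\in K$,

$$\langle\nu^k,y-z^k\rangle\le\gamma_k\langle\nu^k-\nu^{k-1},v^k\rangle\le5\bar\gamma\rho^2=:\delta.$$

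So $(z^k,g^k)$ is $\delta$-admissible, where $g^k=F(z^k)+\nu^k=-v^k-\epsilon_kPz^k$. During step $k$ we have $\|z(t)-z^k\|\le\bar\gamma\rho$. Replacing $z(t)$ by $z^k$ in an inner product with a velocity therefore costs $O(\delta)$.

(a) Let $t$ and $t-s$ lie in steps $k$ and $j$, with $s\le h$. By (4) and Young's inequality,

$$\partial_t\Phi(t,s)=2\langle v^k-v^j,z^k-z^j\rangle+O(\delta)\le-\epsilon_k\|P(z^k-z^j)\|^2+\frac{(\epsilon_k-\epsilon_j)^2}{\epsilon_k}+C\delta.$$

Here $|\epsilon_k-\epsilon_j|\le2\beta h$ and $\|P(z^k-z^j)\|^2\ge\frac12\|P(z(t)-z(t-s))\|^2-C\delta$. Integrate over $s$.

(b) Let $t-s$ lie in step $j$, with $0<s\le h$. Each step $k$ meeting $[t-s,t)$ satisfies

$$\|v^k\|^2\le-\langle G^k,v^k\rangle\le\langle v^j+\nu^j,v^k\rangle+6\rho^2h.$$

By (7), it also satisfies $\|v(t)\|^2\le\|v^k\|^2+C\rho^2h$. Integrate over $[t-s,t)$, and use $\langle\nu^j,z(t)-z(t-s)\rangle\le\langle\nu^j,z(t)-z^j\rangle\le\delta$. The result is

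$$s\|v(t)\|^2\le\rho\sqrt{\Phi(t,s)}+C\rho^2(h^2+\bar\gamma).$$

Averaging over $s\in[0,h]$ gives (b).

(c) Let $t\in[\tau-\ell,\tau)$ and $0<s\le h$. Denote by $y_m$ and $v_m$, $m=1,2,3$, the positions and velocities at times $t$, $t-s$, $t-2s$. Let $(w_m,g_m)$ be the admissible pairs of the corresponding steps. Differentiation shows that, almost everywhere,

$$\tfrac14\partial_s\big[4\Phi(t,s)-\Phi(t,2s)\big]=\Gamma+\partial_tR,\tag{8}$$

where

$$\Gamma=\sum_m\langle v_m,y_m-y_{m+1}\rangle,\qquad R=\int_{t-s}^t\langle v(t'),z(t')-z(t'-s)\rangle\,dt'-\Phi(t,s)=O(h^2\rho^2).$$

The three vectors $g_m+v_m$ lie in the range of $P$ and differ from one another by at most $\xi+3\beta h\le\xi+3\rho$. In the notation of Lemma 1, it follows that $D\le3h\rho$, $\zeta\le\xi+5\rho$, and

$$\begin{aligned}\Gamma&=\Omega+O(\xi^2+\rho\xi+\delta),\\ \Sigma(I)&=-\tfrac12\partial_t\sum_m\|y_m-y_{m+1}\|^2+O(\xi^2+\rho\xi+\delta),\\ \Sigma(Q_j)&=-\tfrac12\partial_t\sum_m\|Q_j(y_m-y_{m+1})\|^2+O(\delta).\end{aligned}$$

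Take means over $(t,s)\in[\tau-\ell,\tau]\times[0,h]$. The time derivatives have mean $O(h^2\rho^2/\ell)$. Since $\xi\le\|P(y_1-y_2)\|+\|P(y_2-y_3)\|+2\bar\gamma\rho$, the mean of $\xi^2$ is $O(\chi^2\rho^2)$. Hence the means of $\mathsf a$ and $\mathsf b$ are $O(\rho^2\mathsf A)$ and $O(\rho^2\mathsf B)$.

By Lemma 1 and Hölder's inequality, the mean of $|\Gamma|$ is at most $C\rho^2(\mathsf A+\mathsf A^{1-\kappa}\mathsf B^\kappa)$. Integrating (8) gives, for every $s\le h$,

$$\frac1\ell\int_{\tau-\ell}^\tau\big[4\Phi(t,s)-\Phi(t,2s)\big]dt\le Ch\rho^2\big(\mathsf A+\mathsf A^{1-\kappa}\mathsf B^\kappa\big).$$

Finally, $E_h-E_{2h}=\frac1{4h^3}\int_0^h[4\Phi(t,s)-\Phi(t,2s)]\,ds$. ∎

## III. CONVERGENCE OF PARTIAL TIKHONOV SCHEMES

Under (A1), SOL is nonempty, compact and convex. Let $Z^*$ be the set of minimizers of $\|Pz\|$ over SOL, and let $x^*$ be the common value of $Pz$ on $Z^*$.

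*Assumption 3:* (A3) The parameters satisfy $\gamma_k,\epsilon_k\in(0,1]$ and

$$\epsilon_k\to0,\qquad \frac{\gamma_k}{\epsilon_k}\to0,\qquad \sum_k\gamma_k\epsilon_k=\infty,\qquad \frac{|\epsilon_{k+1}-\epsilon_k|}{\gamma_k\epsilon_k}\to0.$$

*Theorem 1:* Under (A1)–(A3), $\operatorname{dist}(z^k,Z^*)\to0$. In particular, $Pz^k\to x^*$.

*Proof:* For $y\in K$ and $t$ in step $k$,

$$\langle v^k,z(t)-y\rangle\le\langle v^k,z^{k+1}-y\rangle\le-\langle F(z^k)+\epsilon_kPz^k,z^{k+1}-y\rangle.$$

Monotonicity then gives

$$\tfrac12\tfrac d{dt}\|z(t)-y\|^2\le-\langle F(y),z(t)-y\rangle-\epsilon(t)\langle Pz(t),z(t)-y\rangle+C\gamma(t).\tag{9}$$

Put $V(t)=\operatorname{dist}^2(z(t),Z^*)$ and $b(t)=\langle Pz(t),Pz(t)-x^*\rangle$. Taking $y=\Pi_{Z^*}z(t)$ and integrating from $t$ to $t'>t$, we get

$$V(t')-V(t)\le\int_t^{t'}(C\gamma-2\epsilon b).\tag{10}$$

Fix $\varepsilon>0$. We claim that there is an $\ell$ such that, for all large $\tau$, either $V\le\varepsilon$ somewhere on $[\tau-2\ell,\tau]$ or $\int_{\tau-2\ell}^\tau b\ge1$.

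Suppose not. Then both alternatives fail on intervals $[\tau_n-2n,\tau_n]$ with $\tau_n\ge5n$. By (9) and Minty's lemma, the means $\bar z_n$ of $z(t)$ over these intervals have all their cluster points in SOL. Hence $\liminf\langle x^*,P\bar z_n-x^*\rangle\ge0$. Since $b=\|Pz-x^*\|^2+\langle x^*,Pz-x^*\rangle$, the mean of $\|Pz-x^*\|^2$ tends to zero. So does the mean of $X_h$, for each fixed $h$.

Apply Lemma 2 with $\ell=n$, $\rho=2$ and $\bar\gamma,\beta\to0$, taking means over $[\tau_n-n,\tau_n]$. By (c), the mean of $E_h-E_{2h}$ has nonpositive upper limit for every $h$. Telescoping and using $E_{2^jh}\le4^{1-j}/h^2$ shows that the mean of $E_h$ tends to zero. By (b) with $h$ arbitrarily small, so does the mean of $\|v\|^2$.

There are thus times $s_n\in[\tau_n-n,\tau_n]$ with $v(s_n)\to0$ and $Pz(s_n)\to x^*$. By (3), every cluster point of $z(s_n)$ lies in SOL, and hence in $Z^*$. This contradicts $V(s_n)>\varepsilon$ and proves the claim.

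On $[\tau-2\ell,\tau]$, (A3) gives $\epsilon(t)=(1+o(1))\epsilon(\tau)$ and $\gamma(t)=o(\epsilon(\tau))$. By (10) and the claim, for large $\tau$ either

$$V(\tau)\le\varepsilon+o(1)\qquad\text{or}\qquad V(\tau)\le V(\tau-2\ell)-\epsilon(\tau).$$

Since $\sum_n\epsilon(2\ell n)=\infty$, we get $\limsup_nV(2\ell n)\le\varepsilon$. Between these times $V$ increases by $o(1)$, and $\varepsilon$ was arbitrary. ∎

Given a digraph on the players, say that a game is *on* this digraph if $f_i$ depends on $z_j$, $j\ne i$, only when $j\to i$ is an arc.

*Corollary 1:* Fix a digraph, a set of regularizing players, and parameters satisfying (A3). Then $\operatorname{dist}(z^k,\mathrm{SOL})\to0$ for every game on the digraph satisfying (A1) and every $z^0$ if and only if the free riders span no directed cycle.

*Proof:* Suppose there is no such cycle. Put a free rider in layer $j$ if the longest path of free riders ending there has $j$ vertices. Then (A2) holds with $\phi_j$ the sum of the costs in layer $j$, and Theorem 1 applies.

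Conversely, take a cycle of $m\ge2$ free riders and let $\vartheta=\pi/m$. Each player on the cycle chooses $y_j$ in the unit disk of $\mathbb C$, with cost $\frac12\cos\vartheta\,|y_j|^2-\langle y_j,e^{\mathrm i\vartheta}y_{j-1}\rangle$. All other players have the single strategy 0.

The map $F$ is linear and normal, with eigenvalues $\cos\vartheta-e^{\mathrm i(2l+1)\vartheta}$. It is therefore monotone and invertible. Since SOL is convex and 0 is an isolated equilibrium, $\mathrm{SOL}=\{0\}$. If all $y_j$ equal $y$ with $|y|=1$, a step replaces each of them by the projection of $(1+\mathrm i\gamma_k\sin\vartheta)y$, which again has modulus one. This holds for all parameters, so it survives the rescaling to (A1). ∎

## IV. HORIZON-FREE SCHEMES

### A. Upper bounds

The regularized map need not be strongly monotone, so the contraction argument of [5] is unavailable. We instead propagate bounds on $E_h$ at all dyadic scales and examine the first time at which one fails. This device is modeled on the modulus-of-continuity method of Kiselev, Nazarov and Volberg [7].

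*Proposition 1:* There is $\eta=\eta(d)\in(0,1)$ with the following property in each applicable case of Section II-A. Let (A1) and (A2) hold. Let $0<r\le1/e$, $J=\ln(1/r)$, $\mu=\eta/J^2$ and $0\le\beta\le\mu r^{1+q}$. Suppose that

$$r\le\epsilon_k\le1,\quad 0<\gamma_k\le\mu\epsilon_k\quad(k\le n),\qquad |\epsilon_{k+1}-\epsilon_k|\le\beta\gamma_k\quad(k<n).$$

Then

$$\|v^n\|^2\le r^2+\Big(\mu\sum_{k<n}\gamma_k\epsilon_k\Big)^{-1/p}+512\,\beta^2\sum_{k<n}\frac{\gamma_k}{\epsilon_k}.$$

*Proof:* Define $\rho(t)>0$ by

$$\rho(t)^2=r^2+\Big(\mu\int_0^t\epsilon\Big)^{-1/p}+512\beta^2\int_0^t\frac1\epsilon.$$

Then $\rho(0+)=\infty$, and

$$\frac d{dt}\rho^2\ge-\frac\mu p\,\epsilon\rho^{2+2p}+\frac{512\beta^2}\epsilon,\qquad \frac d{dt}\rho^{-2p}\le\mu.\tag{11}$$

Let $\theta=1/128$. Fix $h_0\in(0,1]$ with $16Ch_0\le1$, where $C$ is the constant in Lemma 2(b). Put $h_j=2^jh_0$, and let $m$ be the least integer with $4/h_m^2<\theta r^2$. Then $1\le m\le CJ$. Set $\theta_j=\theta(2-j/m)$. The constants below do not depend on $\eta$, which is chosen last.

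We claim that throughout $(0,t_n]$,

$$\|v(t)\|<\rho(t),\qquad E_{h_j}(t)<\theta_j\rho(t)^2\quad(0\le j\le m).\tag{12}$$

The proposition follows on taking $t=t_n$. The inequalities hold for small $t$, and the one with $j=m$ always holds. If the claim is false, right-continuity gives a first failure time $\tau$. Write $\rho_*=\rho(\tau)$ and $\epsilon_*=\epsilon(\tau)$.

If the velocity bound fails, put $h=h_0$. Otherwise put $h=h_j$, where $j<m$ and $E_{h_j}(\tau)=\theta_j\rho_*^2$. Since $\|v\|\le2$ and $E_h\le4/h^2$, in both cases

$$h\ge h_0,\qquad h\rho_*\le C,\qquad \rho_*\ge r.$$

Let $\ell=h^q/\sqrt\mu$. Using (2) and the bound on $\beta$, we find

$$\mu\ell\rho_*^{2p}\le C\sqrt\mu,\qquad \beta\ell\le C\sqrt\mu\,r,\qquad \beta^2\ell/r\le C\mu r^2,\qquad \beta(1+h)\le C\mu\rho_*.$$

For small $\eta$, these bounds and (11) give $\tau>4\ell$. On $[\tau-4\ell,\tau]$ they also give

$$\tfrac12\rho_*^2\le\rho(t)^2\le4\rho_*^2,\qquad \tfrac12\epsilon_*\le\epsilon(t)\le2\epsilon_*.$$

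Hence Lemma 2 applies with velocity bound $2\rho_*$ and $\bar\gamma=2\mu\epsilon_*$.

*Failure of the velocity bound.* By continuity, $E_{h_0}(\tau)\le2\theta\rho_*^2$. Lemma 2(b) gives $\|v(\tau)\|^2\le(\frac12+\frac14+C\eta)\rho_*^2<\rho_*^2$, a contradiction.

*Failure at scale $h=h_j$.* Let $\Delta(t)=\theta_j\rho(t)^2-E_h(t)$. Then $\Delta\ge0$ up to time $\tau$, and $\Delta(\tau)=0$. Combine Lemma 2(a) with (11), using $512\theta_j\ge4$ and $\rho_*^{2p}+h^{-2}\le Ch^{-2p}$. On $[\tau-2\ell,\tau]$ we obtain

$$\dot\Delta\ge\frac{\epsilon_*}{4h^2}\big(X_h-C\mu\rho_*^2h^{2-2p}\big).$$

Integrating over this interval, and then over $[t,\tau]$, gives

$$\frac1\ell\int_{\tau-2\ell}^\tau X_h\le C\mu\rho_*^2h^{2-2p},\qquad \Delta(t)\le C\mu\rho_*^2\ell h^{-2p}\le C\sqrt\mu\,\rho_*^2.$$

In Lemma 2(c) we therefore have

$$\chi\le C\sqrt\mu\,h^{1-p},\qquad \mathsf A\le C\sqrt\mu\,h^{2-q},\qquad \mathsf B\le C\sqrt\mu\,h^{2-p}.$$

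By (2), the mean of $E_h-E_{2h}$ over $[\tau-\ell,\tau]$ is at most $C\sqrt\mu\,\rho_*^2$. On the other hand, (12) at scale $h_{j+1}$ gives on this interval

$$E_h-E_{2h}\ge\frac\theta m\rho(t)^2-\Delta(t)\ge\Big(\frac\theta{2m}-C\sqrt\mu\Big)\rho_*^2.$$

Thus $1/J\le C\sqrt\mu=C\sqrt\eta/J$, which is false for small $\eta$. ∎

*Theorem 2:* Let (A1) and (A2) hold, and write $\alpha=\alpha_d$. For $k\ge2$, take

$$\epsilon_k=k^{-\alpha}\ln k,\qquad \gamma_k=\frac{\eta\,k^{-\alpha}}{\ln k},$$

with the first two steps arbitrary. Then $\operatorname{res}(z^k)\le Ck^{-\alpha}\ln^2k$ for all $k\ge2$.

*Proof:* Since $\operatorname{res}\le1$, it suffices to consider large indices. Apply Proposition 1 to the steps $\lceil n/2\rceil\le k\le n$, with $r=\epsilon_n$. For these steps $J\le\ln k$, so $\gamma_k\le\mu\epsilon_k$. We may take $\beta=C\ln^2n/n$, which is at most $\mu r^{1+q}$ for large $n$ because $(1+q)\alpha<1$.

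Since $1-2\alpha=2p\alpha$,

$$\mu\sum\gamma_k\epsilon_k\ge\frac{c\,n^{2p\alpha}}{\ln^2n},\qquad \beta^2\sum\frac{\gamma_k}{\epsilon_k}\le\frac{C\ln^2n}n.$$

Hence $\|v^n\|\le Cn^{-\alpha}\ln^{1/p}n$. Now use (3) and $p\ge\frac12$. ∎

### B. Lower bounds

The exponents are forced by slow rotations that the regularizing players can barely see. We identify $\mathbb C$ with $\mathbb R^2$ and write $\mathbf 1$ for the all-ones vector.

*Lemma 3:* Let $d\in\{1,2,3\}$, with $p$ taken from Case $d$. For $\sigma\in[0,1]$ there are a complex matrix $H_\sigma$ and a unit vector $e_\sigma$, both continuous in $\sigma$, such that:

(i) $F(z)=H_\sigma z$ defines a monotone game with $d$ layers of one player each;

(ii) $H_\sigma e_\sigma=\mathrm i\omega e_\sigma$ and $H_\sigma^*e_\sigma=-\mathrm i\omega e_\sigma$, where $\omega=c\,\sigma^{1/p}$ and $c>0$;

(iii) $\|Pe_\sigma\|\le\sigma$, and $\ker H_0=\mathbb Ce_0$.

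*Proof:* Write $z=(x,y)$. Each real coordinate of $x$ belongs to a separate regularizing player, and $y_j\in\mathbb C$ belongs to the free rider in layer $j$. We give the eigenvectors before normalization.

For $d=1$, take

$$H_\sigma=\mathrm i\begin{pmatrix}\sigma^2-1&\sigma\\ \sigma&0\end{pmatrix},\qquad e=(\sigma,1),\qquad \omega=\sigma^2.$$

The three properties are immediate.

For $d=2,3$, let $x\in\mathbb C^{d-1}$, and let $e$ have $x$-part $(\sigma,0,\dots,0)$ and $y$-part $\mathbf 1$. Put

$$H_\sigma=bb^*+\begin{pmatrix}\mathrm i\omega I&B^*\\-B&\sigma M\end{pmatrix},\qquad b=(b_x,\sqrt\sigma\,u),\qquad M_{jl}=\operatorname{sgn}(j-l)\,u_j\bar u_l.$$

The columns of $B$ form a basis of $\mathbf 1^\perp\subset\mathbb C^d$, with first column $B_1$. The data are as follows.

- For $d=2$: $u=(1,-1+\mathrm i\sqrt\sigma)$, $b_x=-\mathrm i$, $\omega=\sigma^{3/2}$ and $B_1=(1,-1)$. Here $M\mathbf 1=B_1+\mathrm i\sqrt\sigma\,\mathbf 1$.
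- For $d=3$: $u=(1,e^{2\pi\mathrm i/3},e^{4\pi\mathrm i/3})$, $b_x=0$, $\omega=\sigma/\sqrt3$ and $B_1=M\mathbf 1-\frac{\mathrm i}{\sqrt3}\mathbf 1$. Here $M\mathbf 1=(1,\mathrm i\sqrt3,-1)$, so $B_1$ is a nonzero vector in $\mathbf 1^\perp$.

In both cases $b^*e=0$, and the second summand of $H_\sigma$ is skew-Hermitian and maps $e$ to $\mathrm i\omega e$. This gives monotonicity and (ii). The $y$-block $\sigma(uu^*+M)$ is lower triangular with real nonnegative diagonal. So each player's component is the gradient of a convex quadratic cost, and (i) holds. Finally, $H_0(x,y)=0$ forces $Bx=0$, hence $x=0$ and $B^*y=0$. This gives (iii). ∎

For a given schedule, let $\mathcal E_k$ be the supremum of $\operatorname{res}(z^k)$ over all games satisfying (A1) and (A2) with $d$ layers, and all $z^0\in K$.

*Theorem 3:* Let $d\ge1$, let $\gamma_k>0$ be any bounded sequence, and let $\epsilon_k\ge0$ be arbitrary. Then

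$$\limsup_{k\to\infty}k^{\alpha_d}\mathcal E_k>0.$$

This remains true if the supremum is restricted to affine games.

*Proof:* We may assume $d\le3$. Write $\alpha=\alpha_d$ and suppose that $\mathcal E_k=o(k^{-\alpha})$. We use affine games with bounded coefficients whose real coordinates range over $[-4,4]$. After the rescaling of Section II-A and a renaming of the parameters, their residuals are bounded by a sequence, still denoted $\mathcal E_k$, that is $o(k^{-\alpha})$. Constants may now depend on the schedule. Put

$$a_k=\gamma_k\epsilon_k,\qquad \Lambda_n=\sum_{k<n}a_k,\qquad \Theta_n=\sum_{k<n}\gamma_k^2.$$

*Step 1: bias limits regularization.* Take one regularizing player with $F(x)=x-1$. For large $k$ the iterates are interior and $|1-x^k|\le\mathcal E_k\le\frac12$. Thus

$$a_kx^k=x^k-x^{k+1}+\gamma_k(1-x^k).$$

Hence $a_k\to0$. Summing and using the Cauchy–Schwarz inequality,

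$$\Lambda_n\le C+\sqrt{\Theta_n}\;o(n^{1/2-\alpha}).$$

*Step 2: stability limits steplengths.* Take two scalar regularizing players with $F(x)=\mathrm ix$, and let $\pi_n=\prod_{k<n}|1-a_k-\mathrm i\gamma_k|>0$. If $\pi_n$ were unbounded, infinitely many $n$ would satisfy $\pi_n=\max_{k\le n}\pi_k$. The run from $x^0=1/\pi_n$ would then stay in the unit disk until time $n$ and have residual 1 there. So $\pi_n$ is bounded.

For $a_k\le\frac12$ and bounded $\gamma_k$, we have $\ln((1-a_k)^2+\gamma_k^2)\ge c\gamma_k^2-4a_k$. Hence $\Theta_n\le C(1+\Lambda_n)$. With Step 1, and then summation by parts, we obtain

$$\Lambda_n+\Theta_n=o(n^{1-2\alpha})=o(n^{2p\alpha}),\qquad \sum_{k<n}a_k\mathcal E_k\le C\sum_{k<n}\frac{a_k}{(k+1)^{p\alpha}}=o(n^{p\alpha}).\tag{13}$$

*Step 3: a slow rotation survives.* For large $n$, take the game of Lemma 3 with $\sigma=n^{-p\alpha}$, so that $\omega=cn^{-\alpha}$. Start at $z^0=e_\sigma$ and write $z^k=s_ke_\sigma+w^k$ with $w^k\perp e_\sigma$.

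By (ii), (iii) and continuity, the space $e_\sigma^\perp$ is invariant, and $H_\sigma$ has a uniformly bounded inverse on it for small $\sigma$. So if $z^k$ is interior, then

$$\omega|s_k|\le\mathcal E_k,\qquad \|w^k\|\le C\mathcal E_k.$$

If $z^{k+1}$ is also interior, then $s_{k+1}=(1-\mathrm i\gamma_k\omega)s_k-a_k(Pe_\sigma)^*Pz^k$. Therefore

$$\big||s_{k+1}|-|s_k|\big|\le C\big(\gamma_k^2\omega^2+a_k\sigma^2+a_k\sigma\mathcal E_k\big).$$

By (13), the sum of these bounds over $k<n$ tends to zero. Thus $|s_k|=1+o(1)$ uniformly in $k\le n$, as long as the iterates have remained interior.

They do remain interior. Choose $k_0$, independently of $n$, such that $C\mathcal E_k\le\frac12$ and $\gamma_k\mathcal E_k+2a_k\le1$ for $k\ge k_0$. For $k\le k_0$, we have $z^k\to e_0$ as $n\to\infty$, because $e_0$ is a fixed point of (1) when $\sigma=0$. If $k_0\le k<n$ and $z^0,\dots,z^k$ are interior, then $\|z^k\|\le2$ and $\|z^{k+1}-z^k\|\le\gamma_k\mathcal E_k+2a_k\le1$. So $z^{k+1}$ is interior as well.

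We conclude that $\mathcal E_n\ge\omega|s_n|\ge\frac c2n^{-\alpha}$ for all large $n$, a contradiction. ∎

Theorem 3 concerns the worst case over all $d$-layer games, and its hard instance depends on $n$. Particular networks may allow faster rates. We do not know whether any logarithmic factor is needed in Theorem 2.

## V. FIXED-HORIZON SCHEME

The proof of Theorem 3 relies on the residual being small at every iteration, which limits the total regularization. When only the last iterate matters, the players can regularize strongly at first and then reduce the parameter geometrically.

*Theorem 4:* Let (A1) and (A2) hold. For $T\ge T_0(d)$, put $r=T^{-1/2}\ln^3T$ and $J=\ln(1/r)$, and take

$$\epsilon_k=r^{k/T},\qquad \gamma_k=\frac{\eta\,\epsilon_k}{J^2}\qquad(0\le k<T).$$

Then $\operatorname{res}(z^T)\le CT^{-1/2}\ln^3T$.

*Proof:* Use Proposition 1 in Case 3, which is valid for every $d$, with $n=T-1$. Since $0\le\epsilon_k-\epsilon_{k+1}\le\epsilon_kJ/T$, we may take $\beta=J^3/(\eta T)$. For large $T$ we have $1\le J\le\ln T$ and $\beta\le\mu r^2$. Furthermore,

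$$\mu\sum_{k<n}\gamma_k\epsilon_k=\mu^2\sum_{k<n}e^{-2Jk/T}\ge\frac{cT}{J^5},\qquad \beta^2\sum_{k<n}\frac{\gamma_k}{\epsilon_k}\le\frac{J^4}{\eta T}.$$

Hence $\|v^{T-1}\|\le Cr$. Since $\epsilon_{T-1}\le er$, the result follows from (3). ∎

The bound is uniform in the starting point. Concatenating these schedules for $T=2^j$ therefore gives residual $O(k^{-1/2}\ln^3k)$ at the end of every block. In particular, the upper limit in Theorem 3 cannot be replaced by a lower limit.
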